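\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\title{Undecidability of Blackwell optimality\\ in discounted risk-sensitive stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite Markov Decision Processes (MDPs) with the discounted risk-sensitive criterion. A policy is Blackwell optimal if it is optimal for all discount factors close to one. In the risk-neutral case such a policy always exists and can be computed. We prove that, for every fixed non-zero risk-sensitivity parameter, its existence is undecidable, and so is the boundedness of the turnpike as the discount factor tends to one. This holds for rational models with one-step mixing, a bounded number of states, and only one state in which a choice is made. The proof encodes Diophantine equations in the discounted Bellman equation. When the discount factor is given in binary, we show that computing the turnpike is NP-hard. For strictly positive transition matrices we consider the weaker requirement that one decision rule be an optimal first step for all discount factors close to one, and show that it is also undecidable. All results concern exact optimality.
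\end{abstract}

\section{Introduction}\label{S:intro}

In a risk-sensitive Markov Decision Process (MDP), a cumulative reward $Z$ is evaluated by its entropic utility
\[
\tfrac1\gamma\ln\bE\left[e^{\gamma Z}\right],
\]
where $\gamma<0$ expresses risk aversion and $\gamma>0$ risk seeking. The criterion goes back to \cite{HowMat1972}. Its discounted version was developed in \cite{Jaq1973,Jaq1976,ChuSob1987}; see \cite{BauJas2024} for a survey and \cite{HauPetGhaRus2022} for approximation algorithms. Throughout this paper the state and action spaces are finite.

In the risk-neutral theory, the limit in which the discount factor $\beta$ tends to one is described by Blackwell's theorem \cite{Bla1962}: some stationary policy is optimal for all $\beta$ close to one. This policy can be found by a finite algorithm \cite{MilVei1969}, and the threshold for $\beta$ can be bounded explicitly in terms of the data \cite{GraPet2023}.

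For $\gamma\neq0$ there may be no optimal stationary policy, but there is always an optimal policy which becomes stationary after finitely many steps \cite{Jaq1976}. The least possible number of such steps, $N(\beta,\gamma)$, is called the turnpike. B\"auerle, Pitera and Stettner \cite{BauPitSte2026} investigated how optimal policies and the turnpike depend jointly on $\beta$ and $\gamma$. In their lottery examples, as $\beta\to1$, either one stationary policy remains optimal or the turnpike diverges, and the averaged problem indicates which case occurs. Thus Blackwell optimal policies exist in some risk-sensitive problems and not in others; see also \cite{PitSte2025}. As a substitute for Blackwell's theorem, it was shown in \cite[Theorem~4.5]{BauPitSte2024} that, under strong mixing and for $\beta$ close to one, the first decision rule of the optimal discounted policy solves the averaged problem.

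This leaves two questions. Which risk-sensitive models have a Blackwell optimal policy? In which of them does at least the first decision rule settle as $\beta\to1$? We show that no algorithm answers either question. The paper contains three results.

First, from an integer polynomial $P$ we construct a rational MDP which has a Blackwell optimal policy if and only if $P$ has no integer zero, see Theorem~\ref{th:main}. The model has two actions, which differ in a single state, and it satisfies the one-step mixing condition of \cite{BauPitSte2026}. If $P$ has no zero, a stationary policy is Blackwell optimal. If $P$ has a zero, the turnpike is at least $\frac{1}{4(1-\beta)}$ along a sequence $\beta\to1$. Hence, for every fixed $\gamma\neq0$, both the existence of a Blackwell optimal policy and the boundedness of the turnpike are undecidable, even for a bounded number of states, see Corollary~\ref{cor:main}.

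Second, we turn to a given discount factor, written in binary. For $\gamma=\pm1$ we prove that it is coNP-hard to decide whether an optimal stationary policy exists, and NP-hard to compute the turnpike, see Theorem~\ref{th:np}.

Third, we consider transition matrices which are arbitrarily close to uniform, so that the strong mixing assumptions of \cite{BauPitSte2024} hold. Even then the optimal first action, as a function of $\beta$, can reproduce the run of an arbitrary program. It follows that the second question is undecidable for these models, see Theorem~\ref{th:universal} and Corollary~\ref{cor:first}.

Undecidability is well known for partially observed MDPs \cite{MadHanCon2003}, whereas our models are fully observed. The closest result that we know of is the EXPTIME-completeness of risk-neutral value iteration with a binary horizon \cite{BalEtAl2019}, where the maximum in the Bellman equation performs the computation. Our third result combines that idea with the stack encoding of \cite{SieSon1995}. The first result needs a different mechanism: if a stationary policy is optimal, the maximum never switches and the Bellman recursion is linear. Three of its ingredients are borrowed. Signed linear recursions are embedded in stochastic matrices as in \cite{Tur1969,AksEtAl2015}, integrality is tested by trigonometric functions as in \cite{Ric1968,Lac2003}, and tuples are coded by digits as in \cite{Mat1993}. Our contribution is to show that discounting and risk sensitivity together produce the functions that such a coding needs. The second result uses rotations to encode a hard combinatorial problem, as is done for continuous-time linear systems in \cite{BelEtAl2010}.

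Section~\ref{S:prelim} fixes the notation, and Section~\ref{S:linear} shows how to realise linear recursions in the Bellman equation. The three results are proved in Sections~\ref{S:blackwell}, \ref{S:turnpike} and~\ref{S:first}. Appendix~\ref{A:stack} contains the encoding of programs used in Section~\ref{S:first}.

\section{Preliminaries}\label{S:prelim}

A \emph{model} consists of a state space $E$ with $k$ elements, a finite action space $U$, transition probabilities $p_a(x,y)$, and rewards $c(x,a)$. It is \emph{rational} if all these numbers are rational. Policies may depend on the history. For $\beta\in(0,1)$ and $\gamma\neq0$ we set
\[
J_\gamma(x,\pi;\beta):=\tfrac1\gamma\ln\bE^\pi_x\left[e^{\gamma\sum_{i=0}^\infty\beta^ic(X_i,a_i)}\right],\qquad
w^\beta(x,\gamma):=\sup_\pi J_\gamma(x,\pi;\beta).
\]
A policy is \emph{optimal} if it attains the supremum for every $x\in E$. It is \emph{Blackwell optimal at $\gamma$} if there is $\beta_0<1$ such that it is optimal for all $\beta\in(\beta_0,1)$. The value function solves the Bellman equation
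\begin{equation}\label{eq:Bellman}
w^\beta(x,\gamma)=\max_{a\in U}\Big[c(x,a)+\tfrac1\gamma\ln\sum_{y\in E}p_a(x,y)e^{\gamma\beta w^\beta(y,\gamma\beta)}\Big],
\end{equation}
and there is an optimal Markov policy of the form $(u_0,\ldots,u_{N-1},u,u,\ldots)$, see \cite[Sections 3 and 4]{BauPitSte2026}. The \emph{turnpike} $N(\beta,\gamma)$ is the least such $N\geq0$. In particular, $N(\beta,\gamma)=0$ means that a stationary policy is optimal. The one-step mixing condition of \cite{BauPitSte2026} reads
\begin{equation}\tag{A.1}\label{A.1}
\max_{x,x'\in E}\ \max_{a,a'\in U}\ \max_{E'\subset E}\ \Big|\sum_{y\in E'}\big(p_a(x,y)-p_{a'}(x',y)\big)\Big|<1.
\end{equation}

We write $\sigma$ for the sign of $\gamma$ and put
\[
\eps:=1-\beta,\qquad s_n:=|\gamma|\beta^n,\qquad z_n:=e^{-s_n},\qquad \delta_n:=z_{n+1}-z_n.
\]
In all our models $U=\{0,1\}$, each state $x$ has a \emph{level} $|x|\in\bN_0$, and $c(x,a)=-\sigma|x|$. In terms of $W_n(x):=\sigma\exp\big(\gamma\beta^nw^\beta(x,\gamma\beta^n)\big)$, equation \eqref{eq:Bellman} becomes
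\begin{equation}\label{eq:W}
W_n(x)=z_n^{|x|}\max_{a\in U}\sum_{y\in E}p_a(x,y)W_{n+1}(y).
\end{equation}
Note that $|W_n|\leq1$, and $W_n\to\sigma$ as $n\to\infty$. The \emph{advantage} of action $1$ at time $n$ is
\[
\Delta_n(x):=\sum_{y\in E}\big(p_1(x,y)-p_0(x,y)\big)W_{n+1}(y).
\]

\begin{lemma}[Characterisation of optimal policies]\label{lm:opt}
A policy $\pi$ is optimal for the initial state $x$ if and only if, almost surely and for every $n$, it chooses $a_n=1$ when $\Delta_n(X_n)>0$ and $a_n=0$ when $\Delta_n(X_n)<0$.
\end{lemma}

\begin{proof}
By \eqref{eq:W}, the process $e^{\gamma\sum_{i<n}\beta^ic(X_i,a_i)}W_n(X_n)$ is a bounded supermartingale, and it is a martingale exactly under the stated condition. It starts at $\sigma e^{\gamma w^\beta(x,\gamma)}$, and its limit has expectation $\sigma e^{\gamma J_\gamma(x,\pi;\beta)}$.
\end{proof}

Let $\nu$ be the uniform distribution on $E$. A \emph{contrast} is a vector $\ell\in\bQ^E$ whose entries sum to zero. We identify it with the linear form $\ell(W)=\sum_y\ell_yW(y)$. For small $\kappa>0$, the vector $\nu+\kappa\ell$ is a probability distribution.

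\section{Discounted Bellman equation and linear recursions}\label{S:linear}

A \emph{kernel} is a function of the form
\begin{equation}\label{eq:kernel}
f(n,m)=b^\top A(\delta_n)A(\delta_{n+1})\cdots A(\delta_{m-1})\,v,\qquad 0\leq n\leq m,
\end{equation}
where $b$ and $v$ are rational vectors and $A$ is a square matrix of polynomials with rational coefficients. A kernel depends on $(\beta,\gamma)$ only through the sequence $(\delta_n)$. We use the following closure properties, all of which are effective.
\begin{itemize}
\item Rational linear combinations and products of kernels are kernels, by direct sums and Kronecker products.
\item The functions $\mathbf 1_{\{m=n\}}$ and $m-n$ are kernels, given by $A=0$ and by a Jordan block.
\item If coefficients in $\bQ(\ii)$ are allowed in \eqref{eq:kernel}, the real part is a kernel, since $\ii$ can be represented by a rational $2\times2$ matrix.
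\item We may replace the first factor $A(\delta_n)$ by another polynomial matrix $A'(\delta_n)$ if we set $f(n,n)=0$. For this, use the matrix $\left(\begin{smallmatrix}0&A'\\0&A\end{smallmatrix}\right)$ and the vectors $(b,0)$ and $(0,v)$.
\end{itemize}

\begin{proposition}[Realisation of a kernel]\label{pr:real}
Given a kernel $f$ and a sign $\sigma$, one can compute a rational model and an integer $R\geq12$ with the following properties. The model satisfies \eqref{A.1}, its two actions differ only in one state $x_*$, and $p_a(x_*,x_*)>0$ for $a\in U$. For all $\beta$, all $\gamma$ of sign $\sigma$, and all $n\geq1$, the advantage $\Delta_{n-1}(x_*)$ is a positive multiple of
\begin{equation}\label{eq:G}
G_n:=\sum_{m\geq n}q_mf(n,m),\qquad\text{where}\quad q_m:=\kappa^me^{-Rs_{m+2}/\eps}\left(1-e^{-Rs_{m+1}}\right),\quad \kappa:=2^{-R/4}.
\end{equation}
The number of states depends only on the dimension and the degree of $A$. If $A$ is constant, the construction takes polynomial time.
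\end{proposition}

\begin{proof}
Write $A(z'-z)=\sum_{j,l=0}^DA_{jl}\,z^j(z')^l$. The model has a state $o$ of level $R$, states $o'$ and $x_*$ of level $0$, and states $e_j$ of level $j$ for $0\leq j\leq 2D$. It also has states $(i,j,l)$ of level $j+l$, where $i$ is a row index of $A$ and $0\leq j,l\leq D$. Define vectors of contrasts $\Psi_l$ and contrasts $\ell_{ij}$ by
\begin{align*}
\Psi_l(W)_i&:=\sum_{j=0}^D\big[W(i,j,l)-W(e_{j+l})\big],\\
\ell_{ij}(W)&:=\sum_{l=0}^D\big(A_{jl}\Psi_l(W)\big)_i+\mathbf 1_{\{j=0\}}\,\sigma v_i\big[W(o')-W(o)\big].
\end{align*}
From $o$ and $o'$ the process moves to $o$. From $e_j$ it moves according to $\nu$, and from $(i,j,l)$ according to $\nu+\kappa\ell_{ij}$. From $x_*$ it moves according to $\nu$ under action $0$, and according to $\nu+\kappa\,b^\top\Psi_0$ under action $1$.

The contrasts and the number $k$ of states do not depend on $R$. Let $R\geq12$ be the least multiple of $4$ for which all perturbed distributions have entries at least $\frac1{2k}$ and $\kappa\sum_{j,l}\|A_{jl}\|_\infty\leq\frac12$. Every transition then reaches $o$ with probability at least $\frac1{2k}$, which gives \eqref{A.1}.

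We have $\sigma W_n(o)=\prod_{j\geq n}z_j^R=e^{-Rs_n/\eps}$ and $W_n(o')=W_{n+1}(o)$. Hence
\[
\sigma\big[W_{n+1}(o')-W_{n+1}(o)\big]=\kappa^{-n}q_n.
\]
By \eqref{eq:W}, $W_n(i,j,l)-W_n(e_{j+l})=\kappa z_n^{j+l}\ell_{ij}(W_{n+1})$. Setting $Y_n:=\Psi_0(W_n)$, we obtain $\Psi_l(W_n)=z_n^lY_n$ and
\[
Y_n=\kappa\sum_{j,l}A_{jl}\,z_n^jz_{n+1}^lY_{n+1}+\kappa^{1-n}q_nv=\kappa A(\delta_n)Y_{n+1}+\kappa^{1-n}q_nv.
\]
The sequence $(Y_n)$ is bounded and $\kappa\|A(\delta_n)\|_\infty\leq\frac12$, so iteration gives $b^\top Y_n=\kappa^{1-n}G_n$. Finally, $\Delta_{n-1}(x_*)=\kappa\,b^\top Y_n$.
\end{proof}

Starting from $x_*$, the event $\{X_n=x_*\}$ has positive probability for every $n$ and every policy. Lemma~\ref{lm:opt} therefore yields two implications:
\begin{align}
G_n\geq0\ \text{for all }n\geq1\quad&\Longrightarrow\quad\text{the stationary policy }u\equiv1\text{ is optimal},\label{eq:imp1}\\
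G_n<0\ \text{and }G_{n'}>0\text{ for all large }n'\quad&\Longrightarrow\quad N(\beta,\gamma)\geq n.\label{eq:imp2}
\end{align}

The weights $q_m$ concentrate in a window of about $\eps^{-1/2}$ steps around the time at which $s_m$ passes the constant $s_*:=\frac14\ln2$. This window is short compared with the effective horizon $1/\eps$, so the sum \eqref{eq:G} essentially evaluates a slowly varying kernel at one point.

\begin{lemma}[Concentration of the weights]\label{lm:weights}
The weights in \eqref{eq:G} have the following properties.
\begin{enumerate}
\item[a)] If $t\geq2Rs_n/\eps$, then $q_{n+t}\leq4^{-t}q_n$.
\item[b)] Let $|\gamma|\geq\frac12$ and $\beta\geq\frac12$, and let $m_*$ be the largest $m$ with $s_{m+1}\geq s_*$. Then $m_*\geq\frac1{2\eps}-2$. Moreover, for every integer $1\leq T\leq1/\eps$ and every $m\geq0$ with $|m-m_*|\geq2T$,
\[
q_m\leq2q_{m_*}e^{-|m-m_*|T\eps/4}.
\]
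\end{enumerate}
\end{lemma}

\begin{proof}
Part a). Since $(s_m)$ decreases and $\kappa\leq\frac18$, we have $q_{n+t}/q_n\leq\kappa^te^{Rs_n/\eps}\leq8^{-t}e^{t/2}\leq4^{-t}$.

Part b). The index $m_*$ exists because $s_1\geq\frac14>s_*$. From $s_{m_*+2}<\frac14$ we get $1-(m_*+2)\eps\leq\beta^{m_*+2}<\frac12$, which is the first claim. Let $\bar q_m:=\kappa^me^{-Rs_{m+2}/\eps}$ and note that $\kappa=e^{-Rs_*}$. Then $q_m\leq\bar q_m$, $q_{m_*}\geq(1-\kappa)\bar q_{m_*}$, and
\[
\ln(\bar q_m/\bar q_{m-1})=R(s_{m+1}-s_*).
\]
As $Rs_*\geq1$, this quantity is at least $1-\beta^i$ for $m=m_*-i$, and at most $-(1-\beta^i)$ for $m=m_*+1+i$, where $i\geq0$. With $j=|m-m_*|$ we obtain $\bar q_m\leq\bar q_{m_*}\exp\big(-\sum_{i<j}(1-\beta^i)\big)$. If $j\geq2T$, at least $j/2$ of the summands have $i\geq T$, and each of those is at least $1-e^{-T\eps}\geq T\eps/2$.
\end{proof}

\section{Vanishing discount and undecidability of Blackwell optimality}\label{S:blackwell}

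We can now state the main result.

\begin{theorem}[Blackwell optimality and Diophantine equations]\label{th:main}
Fix $\sigma\in\{-1,1\}$. Given $P\in\bZ[x_1,\ldots,x_d]$ of degree at most $g$, where $g\geq1$, one can compute a rational model with the following properties. It satisfies \eqref{A.1}, its two actions differ only in one state $x_*$, and its number of states is bounded in terms of $d$ and $g$. Moreover:
\begin{enumerate}
\item[a)] If $P$ has no zero in $\bZ^d$, there is $\beta_0<1$ such that the stationary policy $u\equiv1$ is optimal whenever $\beta\in(\beta_0,1)$ and $0<\sigma\gamma\leq1$.
\item[b)] If $P$ has a zero in $\bZ^d$, there is a sequence $\beta_M\to1$ such that
\[
N(\beta_M,\gamma)\geq\frac1{4(1-\beta_M)}\qquad\text{whenever }\tfrac12\leq\sigma\gamma\leq1.
\]
For these $\gamma$ no policy is Blackwell optimal, even if only the initial state $x_*$ is considered.
\end{enumerate}
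\end{theorem}

\begin{corollary}[Undecidability]\label{cor:main}
There is $k_0\in\bN$ such that, for every fixed $\gamma\neq0$, each of the following questions is undecidable for rational models which satisfy \eqref{A.1} and have two actions and at most $k_0$ states.
\begin{enumerate}
\item[a)] Does there exist a policy which is Blackwell optimal at $\gamma$?
\item[b)] Is a given stationary policy Blackwell optimal at $\gamma$?
\item[c)] Is $\limsup_{\beta\to1}N(\beta,\gamma)$ finite?
\end{enumerate}
\end{corollary}

\begin{proof}
By the theorem of Davis, Putnam, Robinson and Matiyasevich, there are $d$ and $g$ for which it is undecidable whether an integer polynomial in $d$ variables of degree at most $g$ has a zero in $\bZ^d$, see \cite{Mat1993}. Multiplying the rewards by $\theta>0$ has the same effect on optimal policies as replacing $\gamma$ by $\theta\gamma$. Fix a rational $\theta$ with $\theta|\gamma|\in[\frac12,1]$ and apply Theorem~\ref{th:main}.
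\end{proof}

Only two quantities vary in Theorem~\ref{th:main}, the discount factor and the time. We therefore begin by coding $d$ integer unknowns with two real numbers $y$ and $\mu$. The unknowns will be digits of $y/2\pi$ in base $1/\mu$.

\begin{lemma}[Coding with two real parameters]\label{lm:coding}
Let $L:=d+2$. From $P$ one can compute a function $F(y,\mu)$, which is a polynomial with rational coefficients in $y$, $\mu$, $\mu^{-1}$, and $\cos(y\mu^j)$, $\sin(y\mu^j)$ for $1\leq j\leq L$. It has degree one in $\mu^{-1}$, its total degree is bounded in terms of $d$ and $g$, and the following hold.
\begin{enumerate}
\item[a)] If $P$ has no integer zero, there is $\mu_0>0$ such that $F(y,\mu)\geq\frac14$ for all $y\geq0$ and $0<\mu<\mu_0$.
\item[b)] If $P$ has an integer zero, there are numbers $y_M\sim2\pi M^L$ such that $F(y_M,1/M)\leq-\frac14$ for all large integers $M$.
\end{enumerate}
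\end{lemma}

\begin{proof}
Let $\psi$ be the Taylor polynomial of $\arcsin$ of order $4gL$. For $0\leq j\leq d+1$ put $\Theta_j:=y\mu^{L-j}$ and $\xi_j:=\Theta_j-\psi(\sin\Theta_j)$. The expression
\[
\tilde P(\xi):=\xi_0^{2g}\,P\Big(\frac{\xi_0\xi_2-\xi_1\xi_1}{\xi_0^2},\ldots,\frac{\xi_0\xi_{d+1}-\xi_1\xi_d}{\xi_0^2}\Big)
\]
is a homogeneous polynomial of degree $2g$ in $\xi=(\xi_0,\ldots,\xi_{d+1})$. Define
\[
F(y,\mu):=\tilde P(\xi)^2+\tfrac14(\Theta_0-6)^2+\mu^{-1}\sum_{j=0}^{d+1}(1-\cos\Theta_j)-\tfrac12 .
\]
Suppose that
\begin{equation}\label{eq:near}
\Theta_0\in[4,8]\qquad\text{and}\qquad1-\cos\Theta_j\leq\mu\quad\text{for all }j,
\end{equation}
and let $K_j$ be the integer nearest to $\Theta_j/2\pi$. Then $K_0=1$ and $\Theta_j-2\pi K_j=O(\mu^{1/2})$, so that $\xi_j=2\pi K_j+O(\mu^{2gL})$. Since $\Theta_j=\Theta_0\mu^{-j}=O(\mu^{-L})$, the gradient of $\tilde P$ near $\xi$ is $O(\mu^{-(2g-1)L})$. Thus, uniformly under \eqref{eq:near},
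\begin{equation}\label{eq:digits}
\tilde P(\xi)=(2\pi)^{2g}P(K_2-K_1K_1,\ldots,K_{d+1}-K_1K_d)+O(\mu).
\end{equation}

Part a). If $F<\frac14$, each of the three non-negative terms of $F$ is less than $\frac34$, and \eqref{eq:near} holds. The value of $P$ in \eqref{eq:digits} is a non-zero integer. For small $\mu$ this gives $\tilde P(\xi)^2>1$, a contradiction.

Part b). Let $P(x_1,\ldots,x_d)=0$. Put $K_0:=1$, $K_1:=M$, $K_{j+1}:=MK_j+x_j$ for $1\leq j\leq d$, and $y_M:=2\pi MK_{d+1}$. For $(y,\mu)=(y_M,1/M)$ we have $\Theta_j=2\pi K_{d+1}M^{j-d-1}=2\pi K_j+O(\mu)$. Hence \eqref{eq:near} holds for large $M$, the third term of $F$ is $O(\mu)$, and $\tilde P(\xi)=O(\mu)$ by \eqref{eq:digits}. Therefore $F(y_M,1/M)\to\frac14(2\pi-6)^2-\frac12<-\frac14$.
\end{proof}

It remains to produce $F$ by a kernel. The variable $y$ will be a rescaled lag $m-n$, and $\mu$ will be a high root of $\delta_n$. Kernels are polynomial in $\delta_n$, so we obtain this root as an eigenvalue of a companion matrix, and suppress the other eigenvalues by a slowly growing factor.

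\begin{proof}[Proof of Theorem~\ref{th:main}]
The argument has five steps.

\medskip
\noindent{\it Step 1)} We define the model. Expanding the trigonometric functions, write
\begin{equation}\label{eq:expand}
\mu^2F(y,\mu)=\sum_la_l\,y^{j_l}\mu^{p_l}e^{\ii y\omega_l(\mu)}.
\end{equation}
Here the sum is finite, $a_l\in\bQ(\ii)$, $j_l\geq0$, $p_l\geq1$, and the $\omega_l$ are integer polynomials with $\omega_l(0)=0$. Let $j_{\max}:=\max_lj_l$ and
\[
B:=(j_{\max}+1)(L+1)+3,\qquad r:=16B+1,\qquad\alpha:=12B+1,\qquad\eta:=r^{-2}.
\]
Then $r-\alpha=4B$ and $\gcd(\alpha,r)=1$. Let $C(\delta)$ be the $r\times r$ matrix, indexed by $0,\ldots,r-1$, with ones in the positions $(i,i+1)$, the entry $\delta$ in the position $(r-1,0)$, and zeros elsewhere. For a polynomial $h$ put $\lambda_h(x):=1+x^\alpha h(x)$. For $p\in\bN_0$ and $m>n$, put
\[
H_{p,h}(n,m):=r\Big[C(\delta_n)^p\,\lambda_h(C(\delta_n))\cdots\lambda_h(C(\delta_{m-1}))\Big]_{00}.
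\]
Write $t:=m-n$. We set $f(n,n):=1$ and, for $m>n$, $f:=\Phi+f_-+f_+$, where
\[
\Phi:=\re\sum_la_l\,t^{j_l}H_{\alpha j_l+p_l,\,1+\ii\omega_l},\qquad f_-:=H_{0,\,1-\eta},\qquad f_+:=H_{3,\,1+x^L}.
\]
The term $\Phi$ imitates $F$. The terms $f_-$ and $f_+$ are non-negative, and they will dominate for short and for long lags, respectively. By the closure properties in Section~\ref{S:linear}, $f$ is a kernel, with dimension and degree bounded in terms of $d$ and $g$. We take the model which Proposition~\ref{pr:real} assigns to $f$.

From now on $0<\sigma\gamma\leq1$, and $\beta$ is sufficiently close to one. The threshold for $\beta$ and all implied constants may depend on $P$, but not on $\gamma$, $n$ or $m$; the constants do not depend on $\beta$.

\medskip
\noindent{\it Step 2)} We estimate $H_{p,h}$ for all $m>n$. From $\delta_j=\int_\beta^1s_je^{-\theta s_j}\,d\theta$ and $s_j\leq1$ we get
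\begin{equation}\label{eq:delta}
\eps s_j/e\leq\delta_j\leq\eps s_j,\qquad\beta\delta_j\leq\delta_{j+1}\leq\delta_j.
\end{equation}
Put
\[
\mu_j:=\delta_j^{1/r},\qquad\mu:=\mu_n,\qquad y:=t\mu^\alpha,\qquad\bar y:=\sum_{j=n}^{m-1}\mu_j^\alpha,\qquad\Lambda_h:=\prod_{j=n}^{m-1}\lambda_h(\mu_j).
\]
For $j\geq n$ we have $\mu_j\leq\mu\leq\eps^{1/r}$, so all these numbers are small.

Let $Q:=C(1)$ be the cyclic permutation matrix and $S_j:=\operatorname{diag}(1,\mu_j,\ldots,\mu_j^{r-1})$. Then $C(\delta_j)=S_j(\mu_jQ)S_j^{-1}$. By \eqref{eq:delta}, the matrix $\Gamma_j:=S_j^{-1}S_{j+1}$ is diagonal, with diagonal entries in $[\beta,1]$. Since the entry $00$ of each $S_j$ equals one,
\begin{equation}\label{eq:conj}
H_{p,h}=r\mu^p\Big[Q^p\,\lambda_h(\mu_nQ)\Gamma_n\cdots\lambda_h(\mu_{m-1}Q)\Gamma_{m-1}\Big]_{00}.
\end{equation}
The matrix $\lambda_h(\mu_jQ)$ is normal, with eigenvalues $\lambda_h(\zeta\mu_j)$, where $\zeta^r=1$. Each polynomial $h$ used in Step 1) has $h(0)\in[\frac12,1]$, and
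\[
\ln|\lambda_h(\zeta\mu_j)|=\mu_j^\alpha\big(h(0)\re\zeta^\alpha+O(\mu_j)\big).
\]
If $\zeta\neq1$, then $\zeta^\alpha\neq1$, and so $\re\zeta^\alpha\leq\cos(2\pi/r)\leq1-8\eta$. Consequently,
\begin{equation}\label{eq:gap}
|\lambda_h(\zeta\mu_j)|\leq|\lambda_h(\mu_j)|\,e^{-3\eta\mu_j^\alpha}\qquad\text{for }\zeta\neq1.
\end{equation}
In particular, the Euclidean operator norm of $\lambda_h(\mu_jQ)$ is $|\lambda_h(\mu_j)|$.

If every $\Gamma_j$ in \eqref{eq:conj} is replaced by the identity $I$, the right-hand side becomes $\mu^p\sum_\zeta\zeta^p\prod_j\lambda_h(\zeta\mu_j)$. As $\|\Gamma_j\|\leq1$ and $\|\Gamma_j-I\|\leq\eps$, this replacement changes the value by at most $rt\eps\mu^p|\Lambda_h|$. Together with \eqref{eq:gap}, we obtain
\begin{equation}\label{eq:H}
|H_{p,h}|\leq r\mu^p|\Lambda_h|,\qquad H_{p,h}=\mu^p\Lambda_h\Big(1+O(e^{-3\eta\bar y})+O(t\eps)\Big).
\end{equation}
If $h$ has non-negative coefficients, all matrices involved are non-negative. The entrywise inequalities $\Gamma_j\geq\beta I$ and $\lambda_h(C(\delta_j))\geq I$ then give
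\begin{equation}\label{eq:Hlow}
H_{p,h}\geq\beta^t\mu^p\Lambda_h\left(1-re^{-3\eta\bar y}\right),\qquad H_{0,h}\geq r.
\end{equation}
Finally, $|\Lambda_h|\leq e^{2y}$, $t^{j_l}\mu^{\alpha j_l}=y^{j_l}$ and $p_l\geq1$. Hence, for all $m>n$,
\begin{equation}\label{eq:global}
\Phi=O(\mu e^{3y}),\qquad f=O(e^{3y}).
\end{equation}

\medskip
\noindent{\it Step 3)} We determine the asymptotics of the kernel in the range
\begin{equation}\label{eq:range}
y\leq\mu^{-L-1},\qquad t\eps\leq\mu^B.
\end{equation}
By \eqref{eq:delta}, here $\mu_j=\mu(1+O(\mu^B))$ for $n\leq j<m$. Since $\alpha\geq B$, it follows that $\ln\lambda_h(\mu_j)=\mu^\alpha(h(\mu)+O(\mu^B))$ and $\bar y=y+O(1)$. Thus \eqref{eq:H} yields
\[
H_{p,h}=\mu^pe^{yh(\mu)}\Big(1+O(e^{-3\eta y})+O(\mu^{B-L-1})\Big).
\]
We insert this into the definition of $\Phi$ and compare with \eqref{eq:expand}. We have $y^{j_l}e^{-3\eta y}=O(e^{-\eta y})$ and, by the choice of $B$, $y^{j_l}\mu^{B-L-1}\leq\mu^3$. Therefore
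\begin{equation}\label{eq:asym}
\Phi=e^y\Big[\mu^2F(y,\mu)+O(\mu e^{-\eta y})+O(\mu^3)\Big],\qquad f_-\asymp e^{(1-\eta)y},\qquad f_+=O\big(\mu^3e^{y+y\mu^L}\big).
\end{equation}
For bounded $y$, the lower bound on $f_-$ comes from the second inequality in \eqref{eq:Hlow}.

\medskip
\noindent{\it Step 4)} We prove a). By \eqref{eq:global}, $f\geq\Phi\geq-O(\mu)2^t$ for $t\geq1$. By Lemma~\ref{lm:weights} a), the lags $t>2Rs_n/\eps$ thus contribute at least $-O(\mu)q_n$ to $G_n$, while the lag $t=0$ contributes $q_n$. Hence $G_n>0$ provided that
\begin{equation}\label{eq:short}
f(n,n+t)\geq0\qquad\text{for }1\leq t\leq2Rs_n/\eps.
\end{equation}
For large $n$ this condition is empty. So, for every $P$ and every $\beta$ close to one,
\begin{equation}\label{eq:late}
G_n>0\qquad\text{for all sufficiently large }n.
\end{equation}

Now assume that $P$ has no integer zero, and let $1\leq t\leq2Rs_n/\eps$. Suppose first that $y\leq\mu^{-L-1}$. By \eqref{eq:delta},
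\[
(t\eps)^2\leq2Rs_nt\eps\leq2eR\,t\delta_n=2eR\,y\mu^{4B}\leq2eR\,\mu^{3B},
\]
so \eqref{eq:range} holds. By Lemma~\ref{lm:coding} a), we have $\mu^2F\geq\mu^2/4$, which absorbs the error $O(\mu^3)$ in \eqref{eq:asym}. The other error is absorbed by $f_-$. Thus $f>0$.

Suppose next that $y>\mu^{-L-1}$. Since $t\eps\leq2R$, we have $\beta^t\asymp1$, $\mu_j\asymp\mu$ for $n\leq j<m$, and $\bar y\asymp y$. Hence, for some constant $c_0>0$,
\[
\ln|\Lambda_{1+\ii\omega_l}|=\bar y+O(y\mu^\alpha),\qquad\ln\Lambda_{1+x^L}\geq\bar y+2c_0\,y\mu^L-O(y\mu^\alpha).
\]
Put $Y:=y\mu^L$. Then $Y>1/\mu$ and $y\leq Y^{L+1}$. As $\alpha>L$, the bounds \eqref{eq:H} and \eqref{eq:Hlow} give
\[
|\Phi|/f_+=O\big(y^{j_{\max}}\mu^{-3}e^{-c_0Y}\big)=O\big(Y^Be^{-c_0Y}\big).
\]
This is less than one for small $\mu$, so again $f>0$. We have verified \eqref{eq:short} for every $n$, and a) follows from \eqref{eq:imp1}.

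\medskip
\noindent{\it Step 5)} We prove b). Let $\frac12\leq\sigma\gamma\leq1$, let $M$ be a large integer, and take $y_M$ from Lemma~\ref{lm:coding} b). Define $\beta=\beta_M$ by
\[
\eps:=M^{-r}e^{s_*}/s_*.
\]
With $m_*$ from Lemma~\ref{lm:weights} b), put
\[
t_*:=\lfloor y_MM^\alpha\rfloor,\qquad n=n_M:=m_*-t_*,\qquad T:=M^{9B}.
\]
We have $t_*\eps=O(M^{L-4B})=O(M^{-3B})$. Hence $n\geq\frac1{4\eps}$ and $s_n=s_*(1+O(M^{-3B}))$. Since $\delta_n=\eps s_ne^{-s_n}(1+O(\eps))$, the choice of $\eps$ gives
\[
\mu=M^{-1}\big(1+O(M^{-3B})\big).
\]

Consider first the indices with $|m-m_*|<2T$. They satisfy $m>n$ and
\[
y=y_M+O(M^{L-3B})+O(TM^{-\alpha})=y_M+O(M^{-2B}).
\]
In particular, \eqref{eq:range} holds and $y\mu^L=O(1)$. For $y=O(M^L)$ and $\mu\leq1$, both partial derivatives of \eqref{eq:expand} are $O(M^B)$. Therefore
\[
\mu^2F(y,\mu)=M^{-2}F(y_M,1/M)+O(M^{-B})\leq-\tfrac14M^{-2}+O(M^{-3}).
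\]
By \eqref{eq:asym}, we get $f(n,m)\leq e^y\big[-\frac14M^{-2}+O(M^{-3})\big]\leq-1$. These indices thus contribute at most $-q_{m_*}$ to $G_n$.

Consider now $m\geq n$ with $j:=|m-m_*|\geq2T$. Then $y\leq O(M^L)+j\mu^\alpha$, and $\mu^\alpha=o(T\eps)$ because $T\eps\asymp M^{-7B-1}$. By \eqref{eq:global} and Lemma~\ref{lm:weights} b),
\[
q_m|f(n,m)|\leq q_{m_*}\exp\big(O(M^L)-jT\eps/8\big).
\]
The sum of these terms is at most $q_{m_*}(T\eps)^{-1}\exp\big(O(M^L)-T^2\eps/4\big)$. This is $o(q_{m_*})$, since $T^2\eps\asymp M^{2B-1}$ and $2B-1>L$.

We conclude that $G_{n_M}<0$ at $\beta_M$ for all large $M$. The bound on the turnpike follows from \eqref{eq:imp2} and \eqref{eq:late}.

Finally, suppose that a policy $\pi$ is optimal from $x_*$ for all $\beta$ close to one. Apply \eqref{eq:late} and Lemma~\ref{lm:opt} with one such $\beta$. For all large $n$, the policy $\pi$ then chooses action $1$ almost surely on $\{X_{n-1}=x_*\}$. Optimality at $\beta_M$ forces action $0$ on $\{X_{n_M-1}=x_*\}$. These events have positive probability and $n_M\to\infty$, which is a contradiction.
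\end{proof}

\begin{remark}[The boundary of stationary optimality]
Let $\gamma(\beta)$ be the left endpoint of the largest interval $[\gamma_0,0]$ on which one stationary policy is optimal. Its regularity in $\beta\in(0,1)$ is studied in \cite[Section~4]{BauPitSte2026}. For $\sigma=-1$, Theorem~\ref{th:main} gives $\limsup_{\beta\to1}\gamma(\beta)\leq-1$ in case a), where $\gamma=0$ is included by continuity. In case b) it gives $\limsup_{\beta\to1}\gamma(\beta)\geq-\frac12$. Hence no algorithm distinguishes these two situations.
\end{remark}

\section{Ultimate stationarity and hardness of the turnpike}\label{S:turnpike}

The tools of Section~\ref{S:linear} also apply when $\beta$ is given. Kernels with a constant matrix suffice here.

\begin{theorem}[Hardness of the turnpike]\label{th:np}
Fix $\gamma\in\{-1,1\}$. Consider rational models which satisfy \eqref{A.1} and whose two actions differ in only one state, together with a rational $\beta$ written in binary. It is NP-hard to distinguish
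\[
N(\beta,\gamma)\geq\frac1{4(1-\beta)}\qquad\text{from}\qquad N(\beta,\gamma)=0.
\]
In particular, deciding whether an optimal stationary policy exists is coNP-hard.
\end{theorem}

\begin{proof}
Take a 3-SAT formula with $d$ variables and $l$ clauses, each containing three distinct variables. We may assume that setting all variables to true does not satisfy it. Put
\[
K:=40l,\qquad X:=50K^d,\qquad\eps:=X^{-3},\qquad T:=X^2,\qquad\theta_i:=2\arctan(K^{-i}/T),\quad1\leq i\leq d.
\]
The rotation by $\theta_i$ is a rational matrix, and $K^{-i}/T\leq\theta_i\leq2K^{-i}/T$. Let $\xi_i(t):=\frac12(1+\cos\theta_it)$. Define $\phi(t)$ so that $\phi(t)+\frac12$ is the expected number of violated clauses when the variables are independently true with probabilities $\xi_i(t)$. Then $-\frac12\leq\phi\leq l$ and $\phi(0)\geq\frac12$.

The function $f(n,m):=\phi(m-n)$ is a kernel with a constant matrix of dimension at most $27l+1$, whose entries have polynomial bit length. Proposition~\ref{pr:real} turns it into a model in polynomial time. If the formula is unsatisfiable, then $\phi\geq\frac12$, and $N(\beta,\gamma)=0$ by \eqref{eq:imp1}.

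Now fix a satisfying assignment. Let $\tau_{d+1}:=3T$. For $i=d,\ldots,1$, choose $\tau_i\in[\tau_{i+1},\tau_{i+1}+2\pi/\theta_i)$ so that $\xi_i(\tau_i)$ is the truth value of variable $i$. Put $t_*:=\lfloor\tau_1\rfloor$, so that $3T\leq t_*\leq10K^dT=X^3/5$. If $|t-t_*|<2T$, then
\[
|t-\tau_i|\leq3T+\sum_{j=1}^{i-1}2\pi K^jT\leq10K^{i-1}T,\qquad\text{and hence}\qquad|\xi_i(t)-\xi_i(\tau_i)|\leq\frac{10}K=\frac1{4l}.
\]
Each clause is then violated with probability at most $\frac1{4l}$, so $\phi(t)\leq-\frac14$. By Lemma~\ref{lm:weights} b), the time $n:=m_*-t_*$ satisfies $n\geq X^3/4$ and
\[
G_n/q_{m_*}\leq-\tfrac14+4l\sum_{j\geq2T}e^{-j/(4X)}\leq-\tfrac14+32\,lXe^{-X/2}<0.
\]
For all large $n'$, Lemma~\ref{lm:weights} a) gives $G_{n'}/q_{n'}\geq\frac12-\frac12\sum_{t\geq1}4^{-t}>0$. By \eqref{eq:imp2}, we get $N(\beta,\gamma)\geq X^3/4$.
\end{proof}

\section{Strong mixing and stability of the first decision rule}\label{S:first}

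The models used so far contain an absorbing state. We now require all transition probabilities to be positive, which implies both mixing assumptions of \cite{BauPitSte2024,BauPitSte2026}.

We call a model \emph{first-step stable at $\gamma$} if there are a decision rule $u\colon E\to U$ and a threshold $\beta_0<1$ such that, for each $\beta\in(\beta_0,1)$, some optimal Markov policy begins with $u$. Every model with a Blackwell optimal policy has this property. By Lemma~\ref{lm:opt}, it depends only on the signs of the advantages $\Delta_0(x)$. Define
\[
\tau=\tau(\beta,\gamma):=\frac{\ln(|\gamma|/\ln2)}{\ln(1/\beta)},
\]
so that $s_n-\ln2$ has the sign of $\tau-n$. Positive parts of vectors are taken coordinatewise.

\begin{theorem}[The first action follows any rectified linear recursion]\label{th:universal}
Let $A$ be a rational square matrix, let $b$ and $v\geq0$ be rational vectors, and let
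\begin{equation}\label{eq:relu}
y_0=v,\qquad y_{t+1}=(Ay_t)^+.
\end{equation}
For every sign $\sigma$ and every rational $\theta\in(0,1)$, one can compute a rational model with two actions, rewards in $\{0,-\sigma,-2\sigma\}$, and all transition probabilities in $\big[\frac{1-\theta}k,\frac{1+\theta}k\big]$. It has a state $x_*$ such that the following holds for all $\beta$ and all $\gamma$ of sign $\sigma$. If $t+3<\tau<t+4$ for some $t\in\bN_0$, then $\Delta_0(x_*)$ is a positive multiple of $b^\top y_t$. For all other values of $\tau$, we have $\Delta_0(x_*)=0$.
\end{theorem}

\begin{proof}
The model has states $e_0,e_1,e_2$ of levels $0,1,2$, from which it moves according to $\nu$. Every other state $x$ has level $0$ and carries a contrast $\ell_x$. From $x$ the process moves according to $\nu$ under action $0$, and according to $\nu+\kappa\ell_x$ under action $1$. By \eqref{eq:W},
\begin{equation}\label{eq:gate}
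\Delta_n(x)=\kappa\,\ell_x(W_{n+1}),\qquad W_n(x)-W_n(e_0)=\kappa\,\ell_x(W_{n+1})^+.
\end{equation}
Once the contrasts are specified, we choose a rational $\kappa>0$ so small that the transition probabilities lie in the required interval and $\kappa\|A\|_\infty\leq\frac12$.

\medskip
\noindent{\it Step 1)} We construct a signal which is non-zero at one time at most. Let
\[
h(W):=\sigma\big[W(e_0)-3W(e_1)+2W(e_2)\big].
\]
Then $h_n:=h(W_n)=(1-z_n)(1-2z_n)\,\frac1k\sum_y|W_{n+1}(y)|$ has the sign of $\tau-n$. Add states $g_1,g_2,g_3$ with the contrasts $h(W)$, $-h(W)$ and $h(W)-W(g_2)+W(e_0)$, respectively. By \eqref{eq:gate},
\[
I_n:=W_n(g_1)-W_n(g_3)=\kappa h_{n+1}^+-\kappa\big(h_{n+1}-\kappa(-h_{n+2})^+\big)^+=\kappa\min\big\{h_{n+1}^+,\,\kappa(-h_{n+2})^+\big\}.
\]
Thus $I_n>0$ if $n+1<\tau<n+2$, and $I_n=0$ otherwise.

\medskip
\noindent{\it Step 2)} We use the signal to start the recursion. Add one state $i$ for each row of $A$, and put $Z(W):=(W(i)-W(e_0))_i$. The state $i$ carries the contrast $(AZ(W))_i+v_i[W(g_1)-W(g_3)]$. Finally, add a state $x_*$ with the contrast $b^\top Z(W)$. The bounded sequence $Z_n:=Z(W_n)$ satisfies
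\[
Z_n=\kappa\big(AZ_{n+1}+I_{n+1}v\big)^+,\qquad\Delta_0(x_*)=\kappa\,b^\top Z_1.
\]
As $\kappa\|A\|_\infty\leq\frac12$, we have $Z_n=0$ whenever $I_m=0$ for all $m>n$. If $t+3<\tau<t+4$, the only non-zero signal is $I_{t+2}$. Then $Z_{t+1}=\kappa I_{t+2}v$, and positive homogeneity gives $Z_1=\kappa^{t+1}I_{t+2}\,y_t$. For all other $\tau$ we have $I_m=0$ for $m\geq2$, and so $Z_1=0$.
\end{proof}

\begin{corollary}[Undecidability of first-step stability]\label{cor:first}
Fix $\gamma\neq0$ and a rational $\theta\in(0,1)$. Consider rational models with two actions and all transition probabilities in $\big[\frac{1-\theta}k,\frac{1+\theta}k\big]$. It is undecidable whether such a model is first-step stable at $\gamma$. Moreover, no algorithm which terminates on all such models returns a valid rational threshold $\beta_0<1$ for each stable one.
\end{corollary}

\begin{proof}
After multiplying the rewards by a fixed rational number, we may assume that $|\gamma|\in[1,2]$. Then $\tau$ increases continuously to infinity as $\beta\to1$.

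Given a Turing machine, take a stack program which simulates it on the empty input, see Appendix~\ref{A:stack}. By keeping two copies of each instruction, we arrange that the labels alternate as long as the machine runs. When the machine halts, the program repeats one instruction forever, popping an unused empty stack. Apply Lemma~\ref{lm:stack} and Theorem~\ref{th:universal} to this program.

If the machine does not halt, $\Delta_0(x_*)$ takes both signs for $\beta$ arbitrarily close to one, and the model is not stable. If it halts, then $y_t$ equals a fixed vector $\bar y$ for all large $t$. For $\beta$ close to one we then have $h_1>0$, $h_2>0$ and $I_1=0$, and $Z_1$ is a non-negative multiple of $\bar y$. By \eqref{eq:gate}, no advantage $\Delta_0(x)$ takes both signs for these $\beta$, so the model is stable. This proves the first claim.

A valid threshold $\beta_0$ excludes any alternation of labels after step $\tau(\beta_0,2)+1$. Computing it would therefore bound the halting time of every halting machine, which would decide the halting problem.
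\end{proof}

\begin{example}[Infinitely many switches with nine states]
Let $\gamma=-1$, $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $v=(1,0)^\top$ and $b=(1,-1)^\top$, so that $b^\top y_t=(-1)^t$. The construction in Theorem~\ref{th:universal}, with $\kappa=\frac1{54}$, gives a model with nine states, rewards in $\{0,1,2\}$, and transition probabilities in $[\frac1{18},\frac16]$. For $j\geq3$ and
\[
(\ln2)^{1/j}<\beta<(\ln2)^{1/(j+1)},
\]
the unique optimal first action in $x_*$ is $1$ if $j$ is odd, and $0$ if $j$ is even. Thus the average optimal decision rule provided by \cite[Theorem~4.5]{BauPitSte2024} cannot in general be chosen independently of $\beta$.
\end{example}

\begin{remark}[Scope of the results]
The advantages in our models can be extremely small, so the results do not restrict the computation of approximately optimal policies. For strictly positive transition matrices we have proved undecidability only for first-step stability. We do not know whether the existence of a Blackwell optimal policy is decidable in that class.
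\end{remark}

\appendix
\section{Stack programs as rectified linear recursions}\label{A:stack}

A \emph{stack program} has finitely many binary stacks, initially empty, and finitely many instructions, each with a label in $\{0,1\}$. An instruction of the first kind pushes a given bit on a given stack and passes to a given instruction. An instruction of the second kind pops a given stack and passes to one of three given instructions, according to whether it found $0$, $1$, or an empty stack. Storing the two halves of a tape on two stacks, such a program can simulate any Turing machine. The following lemma is a variant of the construction in \cite{SieSon1995}.

\begin{lemma}[Encoding of stack programs]\label{lm:stack}
From a stack program one can compute rational $A$, $b$ and $v\geq0$ with the following properties. The vector $y_t$ in \eqref{eq:relu} depends only on the configuration at step $t$. Moreover, $b^\top y_t$ equals $1$ or $-1$, according to whether the instruction executed at step $t$ has label $1$ or $0$.
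\end{lemma}

\begin{proof}
Represent a stack with contents $w_1w_2\ldots$, read from the top, by $\xi=\sum_i(2w_i+1)4^{-i}$. This number lies in $\{0\}$, $[\frac14,\frac12]$ or $[\frac34,1]$, according to whether the stack is empty, has top bit $0$, or has top bit $1$. Pushing $w$ replaces $\xi$ by $(\xi+2w+1)/4$. Popping replaces it by $0$, $4\xi-1$ or $4\xi-3$ in the three cases.

A configuration is a vector $x$ consisting of the stack codes $\xi_j$ and the indicators $\chi_i$ of the current instruction. Let $y$ have the coordinates $\chi_i$ and
\[
\chi_i(4\xi_j-l)^+=\big(4\xi_j-l-4(1-\chi_i)\big)^+,\qquad l=0,1,2,3.
\]
Since $\sum_i\chi_i=1$, we can write $y=(A_1x)^+$ with a rational matrix $A_1$.

Each coordinate of the next configuration is a sum of terms $\chi_i\varphi(\xi_j)$, where $\varphi$ is affine on each of the three sets above. By linear interpolation, $\varphi$ extends to a continuous piecewise affine function on $[0,1]$ with breakpoints in $\{\frac14,\frac12,\frac34\}$. Such a function is a linear combination of $1$ and the functions $(4\xi-l)^+$. The next configuration is therefore $A_2y$, with a rational matrix $A_2$. Take $A:=A_1A_2$, let $v$ be the vector $y$ of the initial configuration, and let $b$ read the label from the coordinates $\chi_i$.
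\end{proof}

\end{document}
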